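# Limits of Self-Distillation under Label Noise with Unequal Feature Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-distillation (SD), a student is fitted to the targets $\xi\cdot(\text{teacher's predictions})+(1-\xi)\cdot(\text{given labels})$. Das and Sanghavi showed that SD with the cross-entropy loss can correct randomly flipped labels when all pairs of points in a class have the same feature inner product. They asked what survives if this holds only in expectation or within a range, and how $\xi$ should be chosen. We give matching upper and lower bounds for both relaxations.

When every point has the same expected correlation with its class, we determine the worst-case error of every fixed distillation schedule in a high-noise limit. The minimax imitation parameter for one round is exactly $\xi=2$. We also show that fluctuations of order $n^{-1/2}$ in the inner products refute a hypothesis of Das and Sanghavi. At flip rate $p$, they force standard SD to use $\Theta((1-2p)^{-2})$ rounds. When the inner products lie in $[a,b]$, we find the exact error floor under weak regularization, which SD cannot lower. As $p\to1/2$, it tends to $\big((\sqrt b-\sqrt a)/(\sqrt b+3\sqrt a)\big)^2$.

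## 1 Introduction

Distillation trains a student on a teacher's soft predictions together with the given labels [Hinton et al., 2015]. With loss $\ell$ and imitation parameter $\xi$, a sample contributes

$$\xi\,\ell(y_T,y_S)+(1-\xi)\,\ell(\hat y,y_S),\tag{1}$$

where $\hat y$ is the given label and $y_T,y_S$ are the two models' predictions. In **self-distillation** (SD), the two models share an architecture [Furlanello et al., 2018].

Das and Sanghavi [2023], henceforth DS, analyzed SD for logistic regression with flipped labels. They work in the **equicorrelated model**: features have unit norm, the classes are orthogonal, and distinct points of one class have inner product exactly $c$. Their Theorem 5 gives a range of noise rates in which the teacher reproduces every wrong training label and the student with $\xi=1$ corrects them all.

DS hypothesize that the average predictions are unchanged if the inner products equal $c$ only in expectation. They close by asking for results in expectation, for inner products in a range, and for general $\xi$. We determine how far their theorem extends in these directions.

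**Contributions:**

**(a)** Section 3 treats correlation in expectation.

- The hypothesis of DS holds if the inner products have standard deviation $o(n^{-1/2})$. It **fails** at order $n^{-1/2}$ (Theorem 1).
- We find the **exact worst-case error** of every fixed schedule in a high-noise limit (Theorem 2).
- For one round, **$\xi=2$ is minimax optimal** over all real $\xi$. It doubles the teacher's signal-to-noise ratio. With $k$ rounds the best factor is $k+1$, but only $\Theta(\sqrt k)$ if no imitation parameter is negative (Theorem 3).
- At the regularization level used by DS, standard SD needs $\Theta((1-2p)^{-2})$ rounds (Theorem 4). The known count for the equicorrelated model is logarithmic in $1/(1-2p)$.

**(b)** Section 4 treats inner products in $[a,b]$. We find the **exact error floor** (Theorem 5). It is positive whenever $a<b$, and almost linearly many rounds of SD do not lower it.

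## 2 Related Work

The closest works use the geometry of DS. Jeong and Chung [2025] extend it to many classes and rounds, with block-constant Gram matrices and a linearized softmax. In their analysis, logarithmically many rounds suffice. They also observe that the leading eigenvectors survive small perturbations. Our results show that the remaining eigenvalues can still change the number of rounds exponentially. Dang et al. [2026b] use the geometry of DS to study distillation on fresh unlabeled data.

For Gaussian mixtures, Takanami et al. [2025] analyze repeated SD by the replica method, and Javanmard et al. [2025] derive an optimal retraining rule by approximate message passing. Our hard instance in Section 3 resembles such a mixture. We prove that it is the worst case in a nonparametric class.

For ridge regression, Pareek et al. [2024] write repeated SD as a polynomial filter, a representation that we use. Dang et al. [2026a] and Lecoiu et al. [2026] optimize SD for a given regression instance. These three works concern the squared loss.

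Several of our tools are classical. Expanding the sigmoid to first order is the approach of DS, and our task is to control its error for arbitrary Gram matrices. The energy estimates follow the analysis of the proximal point method [Güler, 1991]. The passage to population error is a stability argument [Bousquet and Elisseeff, 2002]. Chebyshev polynomials play a similar extremal role in accelerated iterative regularization [Hanke, 1991]. The three-cluster example in Section 4 follows the idea of Long and Servedio [2010].

## 3 Logistic Regression with Correlation in Expectation

**Setting:** There are two classes with $n$ training points each. Within a class, the feature vectors $\phi_i$ are i.i.d. from a distribution that may depend on $n$. Each label is flipped independently with probability $p\in(0,1/2)$; DS instead flip an exact fraction $p$. Put $m:=1-2p$. We keep the first geometric assumption of DS throughout.

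**Assumption 1 (Orthonormality).** Features have unit norm, and the two classes lie in orthogonal subspaces.

**Assumption 2 (Correlation in Expectation).** For independent features $\phi,\phi'$ of one class, $\mathbb E[\langle\phi,\phi'\rangle\mid\phi]=c\in(0,1)$ almost surely.

Equivalently, $\phi=\sqrt c\,e+\sqrt{1-c}\,g$, where $e$ is a fixed unit vector and $g\perp e$ is a random unit vector with mean zero. In the **spherical model**, $g$ is uniform on the unit sphere of $\mathbb R^d$. The inner products then have variance $(1-c)^2/d$. With high probability, all off-diagonal ones are $c+O(\sqrt{\log n/d})$.

**Teacher Model:** The teacher $\theta_0$ minimizes the average cross-entropy over the $2n$ points plus $\lambda\|\theta\|^2/2$. Put $L:=8n\lambda$ and $r:=(1-c)/L$. This is the parameter $r$ of DS, who take $r\in[0.10,0.54]$.

**Student Models:** A *schedule* is a vector $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^k$. Student $j$ minimizes the average of (1), with parameter $\xi_j$ and teacher $\theta_{j-1}$, plus the same penalty. This objective is strongly convex for every real $\xi_j$.

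By Assumption 1 the objectives split over the classes, so we analyze class 1 only. Let $X$ have rows $\phi_i^T$, and let $z\in\{\pm1\}^n$ hold the given labels, so that $\mathbb Ez_i=m$. Write

$$w_j:=\theta_j/2,\qquad f_j:=Xw_j,\qquad t_j:=\tanh f_j,\qquad v_j:=X^T(z-t_j).$$

The predicted probabilities are $(1+t_j)/2$. With $\xi_0:=0$ and $v_{-1}:=0$, the optimality conditions are

$$Lw_j=v_j-\xi_jv_{j-1},\qquad 0\le j\le k.\tag{2}$$

The *training error* is the expected fraction of $i$ with $f_{k,i}\le0$. The *population error* is $\mathbb P(\langle w_k,\phi\rangle\le0)$ for a fresh $\phi$. Both refer to the true labels, and our statements hold for both unless we say otherwise.

The **worst-case error** $\mathcal E(p,L,\xi)$ is the supremum, over sequences of distributions satisfying Assumption 2, of the $\limsup_{n\to\infty}$ of the error.

### 3.1 Comparison with the Equicorrelated Model

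The hypothesis of DS concerns the average predictions on the flipped and on the unflipped training points (see their Appendix F).

**Theorem 1 (The Critical Scale Is $n^{-1/2}$).** Fix $p,c,L$. Suppose $\mathbb E\langle\phi,\phi'\rangle=c$, and let $V:=\operatorname{Var}\langle\phi,\phi'\rangle$.

**(i)** If $nV\to0$, then $\frac1n\mathbb E\|t_k-t_k^\circ\|^2\to0$ for every fixed schedule. Here $t_k^\circ$ is the prediction in the equicorrelated model with the same labels.

**(ii)** For every $\varepsilon>0$, there is a spherical model with $nV=O(1)$ in which the teacher's two average predictions differ by at most $\varepsilon$. In the equicorrelated model they differ by at least a positive constant depending only on $p$ and $r$. Both statements hold with probability tending to 1.

The proof is in Appendix B.

### 3.2 Worst-Case Error and the Optimal Imitation Parameter

Associate polynomials with a schedule by $Q_0:=1$ and $Q_j(h):=1-\xi_j+\xi_jhQ_{j-1}(h)$. Define

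$$G(\xi):=\max_{0\le h\le1}h(1-h)\,Q_k(h)^2,$$

and let $\Psi(x):=\mathbb P(\mathcal N(0,1)\ge x)$.

**Theorem 2 (Exact Worst-Case Error).** Fix $c$, $\mu>0$ and $\xi\in\mathbb R^k$, and let $1-2p=\mu\sqrt r$. As $r\to0$,

$$\mathcal E(p,L,\xi)=\Psi\big(\mu/\sqrt{G(\xi)}\big)+O(r^{1/3}),$$

uniformly over bounded sets of $\xi$. The lower bound is attained by a spherical model with $d=\Theta(n)$.

**Theorem 3 (Which Imitation Parameters Are Optimal?).** In the setting of Theorem 2:

**(i)** For one round,
$$\lim_{r\to0}\ \inf_{\xi\in\mathbb R}\mathcal E(p,L,\xi)=\Psi(4\mu).$$
The only fixed $\xi$ attaining this value is $\xi=2$.

**(ii)** For $k$ rounds, $\inf_{\xi\in\mathbb R^k}\lim_{r\to0}\mathcal E(p,L,\xi)=\Psi(2(k+1)\mu)$.

**(iii)** Over $[0,1]^k$, the minimum of $G$ is $(2k+1)^{2k+1}/(2k+2)^{2k+2}=\Theta(1/k)$, attained at $\xi=(1,\dots,1)$. Over $[0,\infty)^k$, we still have $G\ge1/(48k)$.

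For one round, these results give:

| Model | $G$ | Limiting worst-case error | At $\mu=1/2$ |
|---|---|---|---|
| Teacher | $1/4$ | $\Psi(2\mu)$ | 15.9% |
| Student, $\xi=1$ | $27/256$ | $\Psi(16\mu/\sqrt{27})$ | 6.2% |
| Student, $\xi=2$ | $1/16$ | $\Psi(4\mu)$ | 2.3% |

**Remark 1 (Anti-Learning).** DS recommend trying $\xi>1$, on the basis of linear regression and experiments. Theorem 3 justifies this for classification error under cross-entropy training. The optimal value depends on neither $c$ nor $\mu$.

**Remark 2 (What SD Is Worth).** Like Theorem 5 of DS, these results compare models at a common $\lambda$. In the worst case, a schedule is worth exactly as much as multiplying the teacher's $\lambda$ by $1/(4G)$. This factor is at most $(k+1)^2$.

The proofs are in Appendices C and D. The **key steps** are as follows.

**Step 1.** We compare the cross-entropy iterates with the squared-loss iterates. A pointwise Taylor bound does not suffice, because the Gram matrix has an eigenvalue of order $n$. We therefore treat the mean and the fluctuation of the Taylor remainder in different norms.

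**Step 2.** Each linearized prediction is approximately Gaussian with mean $m$ and variance at most $Gr$. The spherical model puts all its noise eigenvalues near the point that attains this bound.

**Step 3.** Substituting $h=\cos^2(\vartheta/2)$ turns $\sqrt G$ into the sup-norm of a trigonometric polynomial with a prescribed derivative. Bernstein's inequality then identifies the optimum. A separate nonlinear argument excludes large $\xi$ in Theorem 3(i).

### 3.3 Number of Rounds at Fixed Regularization

The next result does not require $r\to0$, so it covers the range used by DS. Put $B_0:=1$, $B_j:=1+|\xi_j|B_{j-1}$ and $B(\xi):=\max_jB_j$. If all $|\xi_j|\le1$, then $B(\xi)\le k+1$.

**Theorem 4 (How Many Rounds Are Needed?).** Let $r\le1$.

**(i)** For $\xi=(1,\dots,1)$, the worst-case training error is at most $\dfrac{r}{(1-c)(k+1)m^2}$.

**(ii)** For every $\varepsilon\in(0,1/2)$, there is $c_\varepsilon>0$ such that $\mathcal E(p,L,\xi)\ge\frac12-\varepsilon$ whenever $B(\xi)\,m^2\le c_\varepsilon r$.

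**(iii)** For one round, the same lower bound holds for every $\xi\in\mathbb R$ whenever $m^2\le c_\varepsilon r$.

**Discussion:** Fix $c$ and let $p\to1/2$. With imitation parameters in $[0,1]$, reaching training error $1/4$ takes $\Theta(r/(1-2p)^2)$ rounds. The lower bounds use spherical models with $d=\Theta(n)$, whose Gram matrices converge entrywise to the equicorrelated one. The proof is in Appendix E.

## 4 Logistic Regression with Correlations in a Range

We now replace Assumption 2 by the second relaxation that DS propose.

**Assumption 3 (Bounded Range).** Fix $0<a<b<1$. With probability tending to 1, all inner products between $n+1$ independent features of one class, taken in distinct pairs, lie in $[a,b]$.

Let $\rho:=\sqrt{b/a}$. Writing $q:=\operatorname{artanh}\beta'/\operatorname{artanh}\beta$, define

$$\Omega:=\sup_{0<\beta<m<\beta'<1}\frac{(\rho-q)/m}{\frac{q}{m-\beta}+\frac1{\beta'-m}},\qquad \mathcal E^*:=\frac{\Omega}{1+\Omega}.\tag{3}$$

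**Theorem 5 (Exact Error Floor).** Fix $p\in(0,1/2)$.

**(i)** For every $\varepsilon>0$, there are distributions satisfying Assumption 3 on which SD has error at least $\mathcal E^*-\varepsilon-o(1)$ whenever $L\,B(\xi)\le n/\log^3n$. Here $L$, $k$ and $\xi$ may depend on $n$.

**(ii)** Under Assumption 3, the teacher's worst-case error as $n\to\infty$ is at most $\mathcal E^*+o_L(1)$, where $o_L(1)\to0$ as $L\to\infty$.

**(iii)** We have $0<\mathcal E^*\le\big(\frac{\rho-1}{\rho+3}\big)^2$, with equality in the limit $p\to1/2$. For every $p$, $\mathcal E^*\to1$ as $\rho\to\infty$.

**Discussion:** DS take $L=\Theta(1)$. In that regime, even $n/\log^4n$ rounds with $\xi_j\in[0,1]$ leave the floor intact, as does any fixed real schedule. Some restriction on $L$ is necessary: when $L/n\to\infty$, the teacher becomes the class-mean classifier, whose error vanishes.

In the examples of part (i), $\mathbb E\langle\phi,\phi'\rangle$ does not depend on $n$. This is why Assumption 2 conditions on $\phi$. The proof is in Appendix F.

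## 5 Conclusion

The guarantee of DS depends on the correlations being equal to within about $n^{-1/2}$. If they are equal only in conditional expectation, SD still removes label noise, but slowly, and $\xi=2$ is the best single round in the high-noise limit. If they only lie in a range, an error floor appears.

Some questions remain. The exact constants in Theorems 2 and 3 require $r\to0$; at fixed $r$ we obtain only orders of magnitude. For $k\ge2$, Theorem 3(ii) does not cover schedules that diverge as $r\to0$. All our results assume two orthogonal classes.

# Appendix

**Contents**

- Appendix A: Preliminary Lemmas
- Appendices B–F: Proofs of Theorems 1–5

We write $\langle x,y\rangle_n:=\langle x,y\rangle/n$, $\|x\|_n^2:=\langle x,x\rangle_n$ and $\operatorname{avg}x:=\langle x,\mathbf 1\rangle_n$. Scalars are added to vectors coordinatewise. "Whp" means with probability tending to 1 as $n\to\infty$. We often use

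$$(\tanh x-\tanh y)(x-y)\ge(\tanh x-\tanh y)^2,\tag{4}$$

$$(\tanh x-\tanh y)(x-y)\ge\min(|x-y|^2,|x-y|)/C,\tag{5}$$

where $C$ in (5) depends only on a bound for $|y|$.

## A Preliminary Lemmas

**Lemma 1 (Energy Bound).** Suppose $\langle\phi_i,e\rangle=\sqrt c$ for all $i$. Put $f^*:=\operatorname{artanh}m$ and $w^*:=f^*e/\sqrt c$. If $n\ge L^2\|w^*\|^2$, then for $j\le k$,

$$\mathbb E\big[\|v_j\|^2+L^2\|w_j\|^2+L\langle t_j-m,f_j-f^*\rangle\big]\le Cn.$$

The expectation is over the labels, and $C$ depends only on $k$ and $\max|\xi_j|$. In particular, $\operatorname{avg}t_j\to m$ in probability. The same holds with $\tanh$ replaced by the identity and $f^*=m$.

*Proof.* Let $x_{-1}:=X^T(z-m)$ and $x_j:=X^T(t_j-m)$. Then $v_j=x_{-1}-x_j$ and $\mathbb E\|x_{-1}\|^2\le n$. By (2),

$$x_j+L(w_j-w^*)=(1-\xi_j)x_{-1}+\xi_jx_{j-1}-Lw^*=:y_j.$$

Since $Xw^*=f^*\mathbf 1$, squaring gives

$$\|x_j\|^2+L^2\|w_j-w^*\|^2+2L\langle t_j-m,f_j-f^*\rangle=\|y_j\|^2.\tag{6}$$

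All three terms on the left are nonnegative, so the bound follows by induction. The claim about averages follows from $\operatorname{avg}(z-t_j)=\langle v_j,e\rangle/(n\sqrt c)$. ∎

**Lemma 2 (Stability).** Deleting one training point, with $L$ unchanged, moves $w_k$ by at most $C/L$. Here $C$ depends only on $k$ and $\max|\xi_j|$.

*Proof.* The map $w\mapsto X^T(\tanh Xw-z)$ is monotone, and deleting a point changes it by at most 2 in norm. Let $\Delta$ denote the change caused by the deletion. Subtracting the two versions of (2) and pairing with $\Delta w_j$ gives $L\|\Delta w_j\|\le2+|\xi_j|\|\Delta v_{j-1}\|$. Also $\|\Delta v_j\|\le L\|\Delta w_j\|+|\xi_j|\|\Delta v_{j-1}\|$. Induct on $j$. ∎

By exchangeability, the population error therefore lies between the expected fractions of training points with $f_{k,i}\le-C/L$ and with $f_{k,i}\le C/L$, computed on a sample with one more point.

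Next, let $\Gamma$ have i.i.d. rows $\gamma_i$, uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, where $d\to\infty$ and $d\le n$. Two standard facts hold whp, with an absolute constant $C$.

- **(F1)** The singular values of $\Gamma$ lie in $\sqrt n\pm C\sqrt d$ [Vershynin, 2012, Theorem 5.39].
- **(F2)** The empirical and true probabilities of every halfspace differ by at most $C\sqrt{d/n}$. This is the VC bound [Vershynin, 2018, Theorem 8.3.23] combined with the bounded differences inequality.

**Lemma 3 (Affine Functions on the Sphere).** For each $\varepsilon\in(0,1/2)$ there is $\delta_0\in(0,1/32]$ with the following property. If $d\to\infty$ and $d\le\delta_0^2n$, then whp, for all $f=\alpha+\Gamma u$ with $s:=|\alpha|+\|u\|>0$:

(a) $\|\Gamma\|\le2\sqrt n$, and hence $\|f\|_n\le2s$.

(b) $|f_i|\ge s$ for at least $n/8$ indices.

(c) If $\alpha\ge\varepsilon s$, then $\operatorname{avg}\tanh f\ge\frac\varepsilon8\tanh\frac{\varepsilon s}2$.

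(d) If $\alpha<\varepsilon s$, then $\{\gamma:\alpha+\langle u,\gamma\rangle\le0\}$ has empirical and true probability at least $\frac12-\varepsilon$.

*Proof.* Part (a) is (F1). Put $Y:=f/s$, $\alpha':=\alpha/s$ and $\nu:=\|u\|/s$, and let $Z\sim\mathcal N(0,1)$. The one-dimensional marginals of $\gamma_i$ tend to the law of $Z$. By (F2), the empirical and true laws of $Y$ are therefore within Kolmogorov distance $\eta:=2C\delta_0$ of the law of $\alpha'+\nu Z$.

Part (b) follows from $|\alpha'|+\nu=1$ and $\Psi(1)>0.158$. Part (d) follows from $\alpha'\le2\varepsilon\nu$ and $\Psi(2\varepsilon)\ge\frac12-0.8\varepsilon$.

For (c), let $D(y)$ be the fraction of $i$ with $Y_i>y$ minus the fraction with $Y_i<-y$. Then

$$\operatorname{avg}\tanh f=\int_0^\infty D(y)\,\omega(y)\,dy,\qquad\omega(y):=s\operatorname{sech}^2(sy).$$

The Gaussian counterpart of $D(y)$ is $\mathbb P(y-\alpha'<\nu Z\le y+\alpha')$. It is nonnegative, and it is at least $\varepsilon/3$ for $y\le\varepsilon/2$. Hence $D\ge\varepsilon/3-2\eta$ on $[0,\varepsilon/2]$. Using (a), we also have $D(y)\ge-\min(2\eta,4/y^2)$ for all $y>0$.

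Since $\omega$ decreases, $\omega(\varepsilon/2)\le\frac2\varepsilon\tanh\frac{\varepsilon s}2$. The integral is thus at least

$$\Big(\frac\varepsilon3-2\eta-\frac{8\sqrt{2\eta}}\varepsilon\Big)\tanh\frac{\varepsilon s}2,$$

which suffices for small $\delta_0$. ∎

Now consider the spherical model with $d=\lfloor\delta^2n\rfloor$ and $\delta\le\delta_0$, and take $\gamma_i=\sqrt d\,g_i$. Write $f_j=\alpha_j+\Gamma u_j$ and $s_j:=|\alpha_j|+\|u_j\|$. Put

$$N:=\Gamma^Tz/n,\qquad N_j:=\Gamma^Tt_j/n,\qquad\kappa:=d/(rn).$$

The component of (2) orthogonal to $e$ reads

$$\kappa u_j=(N-N_j)-\xi_j(N-N_{j-1}).\tag{7}$$

The squared norms $\|N\|^2$ and $\|\Gamma^T(z-m)/n\|^2$ have variance $O(1/n)$. They converge in probability to $\delta^2$ and $(1-m^2)\delta^2$, respectively.

**Lemma 4 (Noise Persists).** In this model, let $m\le\varepsilon/32$ and fix a schedule.

(a) If $s_k\ge64m/\varepsilon^2$ whp, then both errors are at least $\frac12-\varepsilon-o(1)$.

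(b) If $m\le\delta$ and $B(\xi)\delta^2\le r/100$, then $s_k\ge\delta/8$ whp.

(c) If $k=1$, $\delta^2\le r$ and $m\le M\delta$ with $M\ge1$, then $s_1\ge(\kappa|1-\xi|-18M)\,\delta/30$ whp.

*Proof.* (a) If $\alpha_k\ge\varepsilon s_k$, Lemma 3(c) gives $\operatorname{avg}t_k\ge\frac\varepsilon8\tanh\frac{32m}\varepsilon\ge3m$. By Lemma 1, this has vanishing probability. Otherwise Lemma 3(d) applies.

(b) We show by induction that $\|N-N_j\|\le25\kappa B_j\delta$. This quantity is at most $\delta/4$. By (7) and the inductive hypothesis,

$$\|N_j+\kappa u_j\|=\|N-\xi_j(N-N_{j-1})\|\le2\delta,$$

so $\langle u_j,N_j\rangle\le2\delta\|u_j\|$. Also $|\operatorname{avg}t_j|\le2\delta$ whp. By Lemma 3(b),

$$\tfrac18s_j\tanh s_j\le\langle t_j,f_j\rangle_n=\alpha_j\operatorname{avg}t_j+\langle u_j,N_j\rangle\le2\delta s_j.$$

Hence $s_j\le25\delta$, and (7) completes the induction. Finally, $\delta/2\le\|N_k\|\le2\|t_k\|_n\le4s_k$.

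(c) Let $\nu:=\|u_0\|$. We have $\|t_0-\tanh\alpha_0\|_n\le2\nu$ and $\operatorname{avg}t_0\to m$, so $\|t_0-m\|_n\le2\nu+o(1)$. By (7),

$$\Gamma^T(z-m)/n=\kappa u_0+\Gamma^T(t_0-m)/n.$$

The right side has norm at most $5\nu+o(1)$, so $\nu\ge\delta/6$ whp. It follows that $\|t_0\|_n\le m+3\nu\le9M\nu$.

Equation (7) also gives $\kappa u_1=N_0-N_1+(1-\xi)\kappa u_0$. Therefore $\kappa|1-\xi|\nu\le18M\nu+5s_1$, which proves the claim. ∎

## B Proof of Theorem 1

**(i)** Mark quantities in the equicorrelated model by $^\circ$. Its Gram matrix is $K^\circ=c\mathbf 1\mathbf 1^T+(1-c)I$. Define

$$\beta_j:=\big[(z-t_j^\circ)-\xi_j(z-t_{j-1}^\circ)\big]/L.$$

These vectors have bounded entries, depend only on the labels, and satisfy $f_j^\circ=K^\circ\beta_j$. By Lemma 1, $\sum_i\beta_{j,i}=\langle w_j^\circ,e\rangle/\sqrt c$ has second moment $O(n)$.

The matrix $E:=XX^T-K^\circ$ has zero diagonal. For distinct $i,l,l'$, we have $\mathbb EE_{il}^2=V$, while $\mathbb EE_{il}E_{il'}$ is a constant in $[0,V]$. Hence $\mathbb E\|E\beta_j\|^2=O(n^2V)=o(n)$.

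The vectors $X^T\beta_j$ and $X^T(z-t_j^\circ)$ satisfy (2) in the roles of $w_j$ and $v_j$. Subtract this relation from (2) and pair with $\Delta_j:=-X^T(t_j-t_j^\circ)$:

$$\|\Delta_j\|^2-\xi_j\langle\Delta_{j-1},\Delta_j\rangle=-L\langle t_j-t_j^\circ,\ f_j-f_j^\circ-E\beta_j\rangle.$$

By (4) and the AM–GM inequality,

$$\|\Delta_j\|^2+L\|t_j-t_j^\circ\|^2\le\xi_j^2\|\Delta_{j-1}\|^2+L\|E\beta_j\|^2.$$

Induction on $j$ proves (i).

**(ii)** Take the spherical model with $d=\lfloor\delta^2n\rfloor$, and put $s:=|\alpha_0-f^*|+\|u_0\|$. By (2), whp

$$\langle t_0-m,f_0-f^*\rangle_n=\langle z-m,f_0-f^*\rangle_n-\tfrac Ln\langle w_0,w_0-w^*\rangle\le2\delta s+\frac{L\|w^*\|^2}{4n}.$$

By (5) and Lemma 3(b), the left side is at least $\min(s^2,s)/C$, where $C$ depends only on $p$. For small $\delta$ this gives $s=O(\delta)$, and so $\|t_0-m\|_n=O(\delta)$. Both average predictions are then $m+O(\delta)$. Choose $\delta$ small.

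In the equicorrelated model, symmetry gives one value $t_+$ on the unflipped points and one value $t_-$ on the flipped points. Since $f_0^\circ=K^\circ(z-t_0^\circ)/L$,

$$\operatorname{artanh}t_+-\operatorname{artanh}t_-=r\,\big(2-(t_+-t_-)\big).$$

Suppose $|t_+-t_-|\le\eta$. By Lemma 1, both values are within $\eta+o(1)$ of $m$, so the left side is $O(\eta)$. The right side is at least $r(2-\eta)$. This is impossible for small $\eta$. ∎

## C Proof of Theorem 2

Constants here depend only on $c,\mu,k$ and a bound for $\max|\xi_j|$. We take $r$ small and then $n$ large, and we condition on the features.

### C.1 Step 1 in Detail

Let $K:=XX^T$, $H:=K(K+LI)^{-1}$ and $P_j(h):=hQ_j(h)$. By induction,

$$1-P_j(h)=(1-h)S_j(h),\qquad S_0=1,\quad S_j(h)=1+\xi_jhS_{j-1}(h).\tag{8}$$

Let $\bar w_j,\bar f_j,\bar v_j$ solve (2) with $\tanh$ replaced by the identity. Then $\bar f_j=P_j(H)z$.

**Lemma 5 (Linearization).** $\mathbb E\|t_k-\bar f_k\|_n^2\le Cr^2$.

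*Proof.* Fix $j$ and let $A:=P_j(H)$.

*Moments.* Since $H\preceq K/L$, we have $\|A\|\le C$ and $(A^2)_{ii}\le CH_{ii}\le Cr$. Since $\mathbf 1=Xe/\sqrt c$, equation (8) gives $A\mathbf 1=\mathbf 1-XMe/\sqrt c$, where $M$ is a function of $X^TX$ with $\|M\|\le C$. Hence $\|A\mathbf 1\|_\infty\le C$.

So $\bar f_{j,i}$ has mean $O(\sqrt r)$ and is sub-Gaussian with variance proxy $O(r)$. In particular,

$$\mathbb E|\bar f_{j,i}|^l\le Cr^{l/2},\qquad1\le l\le6.\tag{9}$$

*The remainder.* Let $R(x):=x-\tanh x$ and $R_j:=R(\bar f_j)$. We have $|R(x)|\le|x|^3$, $|R'(x)|\le x^2$ and $|R''|\le1$. By (9), $\|\mathbb ER_j\|_\infty\le Cr^{3/2}$.

Flipping $z_l$ changes $R_{j,i}$ by $-2z_lR'(\bar f_{j,i})A_{il}$, plus a term of size at most $2A_{il}^2$. The rows of $X$ are unit vectors, so the Efron–Stein inequality gives

$$\begin{aligned}\mathbb E\|X^T(R_j-\mathbb ER_j)\|^2&\le C\,\mathbb E\|X^T\operatorname{diag}(R'(\bar f_j))A\|_F^2+C\sum_l\big((A^2)_{ll}\big)^2\\&\le C\sum_i\mathbb E\bar f_{j,i}^4+Cnr^2\le Cnr^2.\end{aligned}$$

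*Pairing the remainder with the logits.* Lemma 1 gives $\mathbb E\|w_j-\bar w_j\|^2\le Cnr^2$. Combining Lemma 1 and (5) with the inequality $|y|\le\sqrt r+\min(y^2,|y|)/\sqrt r$ gives $\mathbb E\|f_j-f^*\|_1\le Cn\sqrt r$. With (9), we get $\mathbb E\|f_j-\bar f_j\|_1\le Cn\sqrt r$. Therefore

$$\mathbb E\langle R_j,f_j-\bar f_j\rangle=\mathbb E\langle\mathbb ER_j,f_j-\bar f_j\rangle+\mathbb E\langle X^T(R_j-\mathbb ER_j),w_j-\bar w_j\rangle\le Cnr^2.\tag{10}$$

*Recursion.* Let $\Delta_j:=v_j-\bar v_j=-X^T(t_j-\tanh\bar f_j-R_j)$. Pair the identity $L(w_j-\bar w_j)=\Delta_j-\xi_j\Delta_{j-1}$ with $\Delta_j$ and use (4):

$$\tfrac12\|\Delta_j\|^2+L\|t_j-\tanh\bar f_j\|^2\le\tfrac12\xi_j^2\|\Delta_{j-1}\|^2+L\langle R_j,f_j-\bar f_j\rangle.$$

By (10) and induction, $\mathbb E\|t_k-\tanh\bar f_k\|^2\le Cnr^2$. Finally, $\mathbb E\|R_k\|^2\le Cnr^3$ by (9). ∎

### C.2 Step 2 in Detail

By Assumption 2, $K=c\mathbf 1\mathbf 1^T+K'$, where $K'\succeq0$ and $K'_{ii}=1-c$. Put

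$$H':=K'(K'+LI)^{-1},\qquad A':=P_k(H'),\qquad Y:=m+A'(z-m).$$

Since $H-H'$ has rank at most one, $P_k(H)-A'$ has bounded rank and bounded norm. Also, by (8),

$$\|P_k(H)\mathbf 1-\mathbf 1\|\le C\|(I-H)X\|\le C\sqrt L.$$

As $m^2L\le C$, we get $\mathbb E\|\bar f_k-Y\|^2\le C$. Hence $\mathbb E\|t_k-Y\|_n^2\le Cr^2$ for large $n$.

By Markov's inequality and Lemma 2, both errors lie between the expectations over the features of

$$\frac1n\sum_i\mathbb P(Y_i\le-2r^{5/6})-Cr^{1/3}\quad\text{and}\quad\frac1n\sum_i\mathbb P(Y_i\le2r^{5/6})+Cr^{1/3}.\tag{11}$$

**Upper bound.** The variable $Y_i$ has mean $m$ and variance $\sigma_i^2=(1-m^2)(A'^2)_{ii}$. For an eigenvalue $x$ of $K'/L$, put $h=x/(1+x)$. Then

$$P_k(h)^2=x\cdot h(1-h)Q_k(h)^2\le Gx.\tag{12}$$

So $A'^2\preceq GK'/L$ and $\sigma_i^2\le Gr$. Moreover, $A'=H'^{1/2}Q_k(H')H'^{1/2}$ and $H'_{ii}\le r$, so $|A'_{il}|\le Cr$.

If $\sigma_i\ge r^{2/3}$, the Berry–Esseen theorem puts $Y_i$ within Kolmogorov distance $Cr/\sigma_i\le Cr^{1/3}$ of $\mathcal N(m,\sigma_i^2)$. If $\sigma_i<r^{2/3}$, Chebyshev's inequality gives $\mathbb P(Y_i\le2r^{5/6})\le Cr^{1/3}$. In both cases,

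$$\mathbb P(Y_i\le2r^{5/6})\le\Psi(\mu/\sqrt G)+Cr^{1/3}.$$

**Lower bound.** Let $h_*$ attain the maximum defining $G$, and put $x_*:=h_*/(1-h_*)$. The polynomial $Q_k$ is bounded, and $G\ge1/(4(k+1)^2)$ by (13) below. So $x_*$ is bounded away from $0$ and $\infty$.

Take the spherical model with $d=\lfloor rn/x_*\rfloor$. Then $K'/L=(r/d)\Gamma\Gamma^T$. By (F1), whp all its nonzero eigenvalues are $x_*+O(\sqrt r)$. The identity in (12) then gives $A'^2\succeq(G-C\sqrt r)K'/L$.

Thus $\sigma_i^2=Gr(1+O(\sqrt r))$ for every $i$. The Berry–Esseen theorem and (11) give the matching lower bound. ∎

## D Proof of Theorem 3

**(ii)** Define

$$T(\vartheta):=\tfrac12\sin\vartheta\;Q_k\Big(\frac{1+\cos\vartheta}2\Big).$$

This is a real trigonometric polynomial of degree at most $k+1$. It satisfies $\|T\|_\infty^2=G$ and $T'(0)=Q_k(1)/2=1/2$. Bernstein's inequality states that $\|T'\|_\infty\le(\deg T)\|T\|_\infty$. Hence

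$$G(\xi)\ge\frac1{4(k+1)^2}.\tag{13}$$

Equality holds for the polynomial $Q(h)=U_k(2h-1)/(k+1)$, where $U_k$ is the Chebyshev polynomial of the second kind. Indeed, then $T(\vartheta)=\sin((k+1)\vartheta)/(2k+2)$.

It remains to approximate this $Q$ by schedules. The relation $1-hQ=(1-h)S$ is an affine bijection between polynomials of degree at most $k$ with $Q(1)=1$ and those with $S(0)=1$. By (8),

$$S_k(h)=1+\xi_kh+\xi_k\xi_{k-1}h^2+\dots+\xi_k\cdots\xi_1h^k.$$

Every $S$ with $S(0)=1$ and all coefficients nonzero has this form, and such $S$ are dense. So the infimum of $G$ is $1/(4(k+1)^2)$. Apply Theorem 2.

**(i)** For $\xi=2$ we have $Q_1(h)=2h-1$ and $G=1/16$. Let $h_\pm:=(1\pm2^{-1/2})/2$, so that $h_\pm(1-h_\pm)=1/8$. If $\xi<2$, then $Q_1(h_+)>2^{-1/2}$. If $\xi>2$, then $Q_1(h_-)<-2^{-1/2}$. In both cases $G>1/16$.

Theorem 2 is uniform over bounded sets, so it remains to exclude large $|\xi|$. Choose $\varepsilon$ with $\frac12-\varepsilon>\Psi(4\mu)$. Apply Lemma 4(c) with $\delta=\sqrt r$ and $M=\max(1,\mu)$, so that $\kappa\to1$.

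If $|\xi|$ exceeds a constant depending only on $\mu$, then $s_1\ge64m/\varepsilon^2$ whp. Lemma 4(a) gives $\mathcal E\ge\frac12-\varepsilon$ for all such $\xi$. This holds once $r$ is below a threshold that does not depend on $\xi$.

**(iii)** For $\xi\in[0,1]^k$, induction gives $Q_k(h)\ge h^k$ on $[0,1]$, with equality at $\xi=(1,\dots,1)$. Maximizing $h^{2k+1}(1-h)$ gives the stated value.

Now let $\xi\in[0,\infty)^k$, and suppose that $G<1/(48k)$. Put $h:=1-4G$ and $h':=1-1/(2k)$. Since $P_k(y)^2\le G/(1-y)$ on $[0,1)$, we have $|P_k|\le1/2$ at both points. By (8),

$$S_k(h)\ge\frac1{8G},\qquad S_k(h')\le3k.$$

The coefficients of $S_k$ are nonnegative, so $S_k(h')\ge h'^kS_k(h)\ge S_k(h)/2$. This gives $G\ge1/(48k)$, a contradiction. ∎

## E Proof of Theorem 4

**(i)** Let

$$I(t):=\sum_i\int_m^{t_i}(\operatorname{artanh}y-f^*)\,dy.$$

This function is convex and satisfies $I(t)\ge\|t-m\|^2/2$. Its gradient at $t_j$ is $X(w_j-w^*)$. Convexity gives $I(t_j)\le\langle t_j-m,f_j-f^*\rangle$, so (6) yields

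$$2L\,I(t_j)\le\|x_{j-1}-Lw^*\|^2-\|x_j\|^2.$$

Summing over $j$ gives $2L\sum_{j=0}^k\mathbb EI(t_j)\le n+O(\sqrt n)$.

Since $x_{j-1}-x_j=Lw_j$, convexity also gives

$$I(t_{j-1})-I(t_j)\ge L\langle w_j-w^*,w_j\rangle\ge-L\|w^*\|^2/4.$$

Hence $\mathbb EI(t_k)\le(n+o(n))/(2L(k+1))$. Each misclassified point contributes at least $m^2/2$ to $I(t_k)$, and $1/L=r/(1-c)$.

**(ii)** Let $\delta_1:=512m/\varepsilon^2$. If $c_\varepsilon$ is small enough, then $m\le\varepsilon/32$, $100\delta_1\le\min(\delta_0,\sqrt r)$ and $B(\xi)\delta_1^2\le r/100$. Apply Lemma 4(b) and then Lemma 4(a), with $\delta=\delta_1$.

**(iii)** The first two conditions above still hold, and $B(\xi)=1+|\xi|$. If $(1+|\xi|)\delta_1^2\le r/100$, argue as in (ii).

Otherwise $|1-\xi|\delta_1^2/r\ge1/200$. Take $\delta=100\delta_1$, so that $\kappa|1-\xi|\ge49$ for large $n$. Lemma 4(c) with $M=1$ gives $s_1\ge\delta$, and Lemma 4(a) applies. ∎

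## F Proof of Theorem 5

### F.1 Proof of (i)

**Construction.** Choose $\beta,\beta'$ nearly attaining the supremum in (3), with $q<\rho$. Take $a<a'<b'<b$ and a small $\eta>0$. There are three types of points, with probabilities $\pi_1,\pi_2,\pi_3$ and intended predictions $(\tau_1,\tau_2,\tau_3):=(-\eta,\beta,\beta')$.

Writing $M_l:=\pi_l|m-\tau_l|$, we require

$$M_1+M_2=\sqrt{b'/a'}\,M_3,\qquad M_2\operatorname{artanh}\beta-M_1\operatorname{artanh}\eta=M_3\operatorname{artanh}\beta'.\tag{14}$$

At $\eta=0$ and $(a',b')=(a,b)$, the solution is proportional to $(\rho-q,q,1)$. In that case $\pi_1/(1-\pi_1)$ is the ratio in (3). By continuity, we can fix $\eta,a',b'$ so that (14) has a positive solution with $\pi_1\ge\mathcal E^*-\varepsilon$.

For a small $\zeta>0$, set

$$\psi_l:=(\sqrt{a'},\ \zeta\operatorname{artanh}\tau_l)\quad(l=1,2),\qquad\psi_3:=(\sqrt{b'},\ \zeta\operatorname{artanh}\tau_3).$$

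A point of type $l$ has feature $\phi=(\psi_l,\sqrt{1-\|\psi_l\|^2}\,g)$, where $g$ is uniform on the unit sphere in dimension $d=\lceil\log^2n\rceil$. Whp, all inner products between distinct $g_i$ are $O(1/\sqrt{\log n})$. So Assumption 3 holds if $\zeta$ is small.

For this proof, let $w^*:=(0,1/\zeta,0)$, $f^*:=Xw^*$ and $t^*:=\tanh f^*$. Then $t_i^*=\tau_l$ on type $l$, so $w^*$ misclassifies type 1. By (14) and the symmetry of $g$,

$$\mathbb E[(z_i-t_i^*)\phi_i]=0.\tag{15}$$

**Every student stays near $w^*$.** Constants now depend only on the construction. Write $w_j-w^*=(y_j,\sqrt d\,u_j)$ with $y_j\in\mathbb R^2$, and let $s_j:=\|y_j\|+\|u_j\|$.

The vectors $\psi_1,\psi_2$ span $\mathbb R^2$. Apply Lemma 3(b) within types 1 and 2, and use (5). Whp, for all $j$,

$$\min(s_j^2,s_j)/C\le\langle t_j-t^*,f_j-f^*\rangle_n=\langle z-t^*,f_j-f^*\rangle_n-\tfrac1n\langle v_j,w_j-w^*\rangle.$$

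By (15), the first term on the right is at most $s_jW$, where $W$ does not depend on $j$ and $\mathbb EW^2\le Cd/n$. By (2), the second term is at most

$$\big(L\|w^*\|+|\xi_j|\|v_{j-1}\|\big)\sqrt d\,s_j/n.$$

Suppose that $s_i\le1$ for all $i<j$. Then $\|w_i\|\le C\sqrt d$, and (2) gives $\|v_{j-1}\|\le CLB_{j-1}\sqrt d$. Therefore

$$\min(s_j,1)\le CW+CLB(\xi)\,d/n.$$

The right side does not depend on $j$ and tends to 0 in probability. By induction, $\max_js_j\to0$ in probability.

By Chebyshev's inequality, all but an $o(1)$ fraction of the type-1 points are misclassified. For training points this uses Lemma 3(a), and for fresh points it uses $\mathbb E\langle\sqrt d\,u,g\rangle^2=\|u\|^2$. ∎

### F.2 Proof of (ii)

Let $\tilde w,\tilde f,\tilde t$ describe the teacher trained with $z$ replaced by $m\mathbf 1$. Subtracting the two optimality conditions gives

$$X^T(t_0-\tilde t)+L(w_0-\tilde w)=X^T(z-m).$$

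Using $\|x+y\|^2\ge4\langle x,y\rangle$ and (4), we get $\mathbb E\|t_0-\tilde t\|_n^2\le1/(4L)$.

Put $\eta:=L^{-1/3}$, and let $\pi_1$ be the fraction of $i$ with $\tilde t_i\le\eta$. By Markov's inequality and Lemma 2, both errors are at most $\mathbb E\pi_1+O(L^{-1/3})$.

If (ii) fails, there is thus a sequence of Gram matrices with off-diagonal entries in $[a,b]$, along which $L\to\infty$, $L/n\to0$ and $\lim\pi_1>\mathcal E^*$. We rule this out.

Let $F(t):=(m-t)\operatorname{artanh}t$. This function is bounded above by $m\operatorname{artanh}m$. It is concave, since $F''(t)=-2(1-mt)/(1-t^2)^2$. From $L\tilde w=X^T(m-\tilde t)$, we obtain

$$\sum_iF(\tilde t_i)=L\|\tilde w\|^2\ge0,\qquad\|X^T(m-\tilde t)\|^2=L\sum_iF(\tilde t_i)=o(n^2).\tag{16}$$

Let $\pi_2$ and $\pi_3$ be the fractions of points with $\tilde t_i\in(\eta,m)$ and with $\tilde t_i\ge m$. Let $\beta$ and $\beta'$ be the means of $\tilde t_i$ on these two groups, taking the value $m$ for an empty group. Put $M_2:=\pi_2(m-\beta)$ and $M_3:=\pi_3(\beta'-m)$. Pass to a subsequence on which all these quantities converge.

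For nonnegative weights $x_i\le2$,

$$a\Big(\sum_ix_i\Big)^2\le\Big\|\sum_ix_i\phi_i\Big\|^2\le b\Big(\sum_ix_i\Big)^2+4n.$$

Apply this to the positive and negative parts of $m-\tilde t$. The second part of (16) gives, in the limit,

$$\pi_1m+M_2\le\rho M_3.$$

On the first group, $F\le m\operatorname{artanh}\eta\to0$. Jensen's inequality on the other two groups and the first part of (16) give, in the limit,

$$M_3\operatorname{artanh}\beta'\le M_2\operatorname{artanh}\beta.$$

Since $\pi_1>0$, these two inequalities force $M_2,M_3>0$ and $0<\beta<m<\beta'<1$. They also give $M_2\ge qM_3$. Hence

$$\pi_1\le\frac{\rho-q}mM_3,\qquad1-\pi_1\ge\Big(\frac q{m-\beta}+\frac1{\beta'-m}\Big)M_3.$$

So $\pi_1/(1-\pi_1)\le\Omega$, a contradiction. ∎

### F.3 Proof of (iii)

Taking $\beta,\beta'$ close to $m$ shows that $\Omega>0$. Fixing them shows that $\Omega\to\infty$ as $\rho\to\infty$.

Write $\beta=m(1-x)$ and $\beta'=m(1+y)$. By convexity of $\operatorname{artanh}$ on $[0,1)$, we have $q\ge(1+y)/(1-x)$, with equality in the limit $m\to0$. Where the ratio in (3) is positive, it decreases in $q$. It therefore suffices to maximize it with $q=(1+y)/(1-x)$, over $0<x<1$ and $y>0$.

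Put $S:=x+y$, $D:=y-x$ and $\omega:=(\rho+1)/(\rho-1)$. The ratio becomes

$$\frac{(\rho-1)(S^2-D^2)(2+D-\omega S)}{8S(1+D)}.$$

By the AM–GM inequality, $\omega S(2+D-\omega S)\le(2+D)^2/4$. Since $S\le2+D$, we also have $(S^2-D^2)(2+D)^2\le4S^2(1+D)$. So the ratio is at most

$$\frac{\rho-1}{8\omega}=\frac{(\rho-1)^2}{8(\rho+1)},$$

with equality at $D=0$ and $S=1/\omega$. Substituting this value into $\Omega/(1+\Omega)$ gives $(\rho-1)^2/(\rho+3)^2$. ∎
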